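\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CC}{\textsf{Congested Clique}}
\newcommand{\LOCAL}{\textsf{LOCAL}}
\newcommand{\tO}{\tilde O}

\title{Averaged Neighborhood Independence and Constant-Round MIS\\
on Even Graph Powers in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel, Even, Flin and Halld\'orsson showed that a maximal independent set (MIS) and a maximal matching (MM) can be found in $O(1)$ rounds of the \CC{} when no neighborhood contains a large independent set. We ask which neighborhoods really need to be restricted. It suffices to restrict those of the vertices of each independent set, and only on average. In the standard model, with randomization and unrestricted local computation, we prove the following.
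\begin{itemize}
\item MIS and MM take $O(1)$ rounds if, for a fixed $\mu\in(0,1]$, every independent set $I$ satisfies $\sum_{v\in I}\alpha(N(v))^\mu\le n\cdot2^{O(\sqrt{\log n})}$.
\item For \emph{every} graph $G$ and every fixed even $r$, an MIS of the power $G^r$ takes $O(1)$ rounds. For every fixed odd $r$, the problem is equivalent to MIS in general graphs.
\item MIS and MM take $O(\log^*n)$ rounds if all induced bipartite subgraphs have average degree at most a fixed constant.
\end{itemize}
The same method solves the hard distributions proposed by those authors in $O(1)$ rounds.
\end{abstract}

\section{Introduction}

In the \CC, each of the $n$ vertices of a graph is a machine that knows its incident edges, and every pair of machines can exchange $O(\log n)$ bits per round. The fastest known algorithms for MIS and MM in general graphs take $O(\log\log\Delta)$ rounds, where $\Delta$ is the maximum degree \cite{GGK,Kon,BHH}. Whether a constant number suffices is open. It does suffice for a $2$-ruling set, an independent set that has every vertex within distance two \cite{CKPU}.

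Censor-Hillel, Even, Flin and Halld\'orsson \cite{CEFH} call a problem \emph{easy} on a class of graphs if it takes $O(1)$ rounds there. They found three conditions, each of which makes MIS and MM easy: the average degree $d(G)$ is $2^{O(\sqrt{\log n})}$; the neighborhood independence $\beta(G)$ is $2^{O(\sqrt{\log n})}$; or the independence number $\alpha(G)$ is at most $n/d(G)^{\nu}$ for a constant $\nu>0$. Here $\beta(G)=\max_v\beta(v)$, where $\beta(v)$ is the size of a largest independent set in the neighborhood of $v$. They also constructed distributions on which the standard sampling algorithms need $\Omega(\log\log n)$ iterations.

The condition on $\beta(G)$ constrains every vertex. It therefore excludes graphs in which large stars occur, even if their centers are packed into a few cliques and hardly any of them can join an MIS together. This leads to our question.
\begin{quote}
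\emph{\textbf{Which} neighborhoods must have small independence for MIS and MM to be easy?}
\end{quote}

\paragraph{Our Results.}
Our algorithms are randomized and succeed with high probability. Local computation is unrestricted, as usual in this model; we use this to compute independence and clique numbers of neighborhoods. For $0<\mu\le1$, define the \emph{averaged neighborhood independence}
\[
\beta_\mu(G)=\frac1n\,\max_{I\text{ independent}}\ \sum_{v\in I}\beta(v)^\mu .
\]
The sum is divided by $n$ rather than $|I|$, so a small independent set may consist entirely of centers of very large stars.
\begin{tcolorbox}
For each fixed $\mu\in(0,1]$, MIS and MM are easy on graphs with $\beta_\mu(G)\le2^{O(\sqrt{\log n})}$ (Theorem~\ref{thm:main}).
\end{tcolorbox}
\noindent
Each of the three conditions of \cite{CEFH} implies this one. So does inductive independence $2^{O(\sqrt{\log n})}$, and the nodes need not know an elimination order.

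The condition also has a consequence for arbitrary graphs. The power $G^r$ joins vertices at distance at most $r$ in $G$. An MIS of $G^r$ is called an \emph{$r$-net} of $G$, or an $(r+1,r)$-ruling set. The parameters $d$, $\beta$ and $\alpha$ of $G^2$ can all be $\Omega(n)$ at once: take a star with $n/4$ leaves, subdivide its edges, and add isolated vertices. In contrast, $\beta_1(G^r)\le1$ whenever $r$ is even.
\begin{tcolorbox}
For each fixed even $r$, computing an $r$-net is easy on \emph{all} graphs. For each fixed odd $r$, it is easy on all graphs if and only if MIS is (Theorems~\ref{thm:even} and~\ref{thm:odd}).
\end{tcolorbox}
\noindent
The nodes are given only $G$. The case $r=2$ strengthens the \CC{} result of \cite{CKPU}: every vertex is still within distance two of the set, and the chosen vertices are now at pairwise distance at least three. We know of no earlier constant-round algorithm for $r$-nets of general graphs, for any fixed $r$.

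If $\beta_1(G)$ is small, then every induced bipartite subgraph has few edges. Sparsity of these subgraphs alone gives a bound that is close to constant. Let $\log^{(i)}$ denote the $i$ times iterated logarithm.
\begin{tcolorbox}
Fix $\gamma$. On graphs whose induced bipartite subgraphs all have average degree at most $\gamma$, MIS and MM take $O(\log^*n)$ rounds. They are easy if in addition $d(G)\le n^{1/\log^{(i)}n}$ for a fixed $i$ (Corollary~\ref{cor:bip}).
\end{tcolorbox}
\noindent
We do not know whether $O(\log^*n)$ can be replaced by $O(1)$ for all degrees. Finally, we solve the hard distributions of \cite{CEFH} in $O(1)$ rounds (Theorem~\ref{thm:hard}). This is consistent with the lower bounds proved there, which concern specific algorithms.

\subsection{Technical Overview}

\paragraph{Sieves.}
The argument of \cite{CEFH} for small $\beta(G)$ sorts vertices by degree. The vertices of degree about $D$ have independence number $O(n\beta(G)/D)$, so few of them survive degree reduction. We replace degree classes by a more flexible object. A \emph{sieve} provides, for each scale $D$, a set of independence number roughly $n/D^{\Omega(1)}$ whose removal leaves maximum degree at most $D$. Given a sieve, we reduce degrees at all scales simultaneously and obtain a sparse graph in $O(1)$ rounds. Each of our upper bounds is then a way of finding a sieve.

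\paragraph{Averaged independence and powers.}
At scale $D$, remove the vertices with $\beta(v)>\sqrt D$, and then those that still have degree above $D$. The first set has small independence number by hypothesis, and the second by double counting. To apply this to $G^r$, we first reduce its degree without constructing it, and then recover the remaining edges with superimposed codes. For odd $r$, a gadget forces every $r$-net to contain an MIS of a given graph.

\paragraph{Sparse bipartite subgraphs.}
Here, known extremal results show that high average degree forces polynomially large cliques. We give a constant-round \LOCAL{} procedure that hits all such cliques with a set of small independence number. This handles one scale, and the $\log\log n$ scales are handled in order. At degree $n^{1/R}$, a constant number of \CC{} rounds simulates $\Omega(R)$ scales. Thus $R$ grows exponentially in each batch, and $O(\log^*n)$ batches suffice.

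\subsection{Related Work}

\paragraph{Degree reduction.}
Sparsifying by a greedy MIS of a sample goes back to \cite{ACG}. Degree-dependent sampling appears in \cite{CKPU}. Its combination with Tur\'an's bound is due to \cite{CEFH}, which is the closest work to ours and whose algorithm for sparse graphs is our last step. For matchings we also use the filtering technique of \cite{LMSV}, and we run algorithms on disjoint subcliques in parallel as in \cite{BK}. Tower-type acceleration is familiar from the spanning tree algorithm of \cite{GP}.

\paragraph{Graph classes.}
Bounded neighborhood independence also permits sublinear-time algorithms for MIS and MM \cite{AS}. Inductive independence was studied in \cite{AADK,YB}. A hereditary class with $2^{O(n\log n)}$ labeled $n$-vertex members can be reconstructed in $O(1)$ rounds \cite{MPRT}. Our classes contain all split graphs, and so have $2^{\Omega(n^2)}$ members.

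\paragraph{Graph powers.}
Maus, Peltonen and Uitto \cite{MPU} study MIS and ruling sets of powers in \textsf{CONGEST}. Epasto et al.\ \cite{EMMZ} compute nearly maximal independent sets of powers in the MPC model with small machines. Viewing independent sets of $G^2$ as set packings is classical (see, e.g., \cite{HKT}), and $2$-nets of threshold graphs underlie the $2$-approximation for $k$-center \cite{HS}.

\paragraph{Organisation of the Paper.}
Section~\ref{sec:prelim} collects known tools. Section~\ref{sec:sieve} shows how to use a sieve. Section~\ref{sec:avg} treats averaged independence and powers, Section~\ref{sec:cliques} sparse bipartite subgraphs, and Section~\ref{sec:hard} the hard distributions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $N(v)$ for the neighborhood of $v$, $B_r(v)$ for the ball of radius $r$ around it, and $\omega(H)$ for the clique number of $H$. For a vertex set $U$, put $\alpha(U)=\alpha(G[U])$. The \emph{residual graph} of an independent set is obtained by deleting it and its neighbors. That of a matching is obtained by deleting the matched vertices. In both cases it remains to solve the same problem on the residual graph.

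The symbol $n$ always denotes the number of machines, even after we pass to a subgraph. In particular, $\beta_\mu$ cannot increase under taking induced subgraphs. We assume that $n$ is sufficiently large. Logarithms are binary, $\tO$ hides powers of $\log n$, and w.h.p.\ means with probability $1-n^{-c}$ for any desired constant $c$. For $K\ge2$, let
\[
T(K)=1+\log\Bigl(1+\frac{\log K}{\sqrt{\log n}}\Bigr).
\]
Then $T(2^{O(\sqrt{\log n})})=O(1)$ and $T((K\log n)^{O(1)})=O(T(K))$.

\begin{proposition}[Routing \cite{Len}]\label{prop:route}
If every node is the source and the destination of $O(n)$ messages, all messages can be delivered in $O(1)$ rounds.
\end{proposition}

\begin{proposition}[{Degree reduction \cite{GGK,BHH}, \cite[Proposition 3.4]{CEFH}}]\label{prop:reduce}
Fix $\varepsilon>0$, and let $d(G)\le d$ with $d\ge1$. In $O(1)$ rounds, w.h.p., one can compute an independent set (or a matching) whose residual graph has maximum degree $\tO(d^\varepsilon)$.
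\end{proposition}

\begin{proposition}[{Sparse graphs \cite[Theorem 3.5]{CEFH}}]\label{prop:sparse}
On graphs with at most $Kn$ edges, MIS and MM take $O(T(K))$ rounds w.h.p.
\end{proposition}

\begin{proposition}[{Opportunistic routing \cite{CZ}, \cite[Proposition 2.2]{CEFH}}]\label{prop:opp}
If $\Delta^{2(r+1)}((r+1)\log\Delta+c\log n)\le n$ for a sufficiently large constant $c$, then w.h.p.\ every vertex $v$ can learn $G[B_r(v)]$ in $O(1)$ rounds.
\end{proposition}

We also need the usual bound on residual degrees; compare \cite[Lemma 4.5]{CEFH}.

\begin{lemma}\label{lem:greedy}
Sample vertices independently, and compute a greedy MIS of the sample in a fixed order. Let $Y$ be a set of vertices, each sampled with probability at least $p$. A given vertex survives with more than $(c\ln n)/p$ surviving neighbors in $Y$ with probability at most $n^{-c}$.

The same holds for a greedy matching of independently sampled edges, where $Y$ is a set of edges and we count the surviving edges of $Y$ at the vertex.
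\end{lemma}
\begin{proof}
Toss the coin of a vertex or edge only if it is still available when the greedy algorithm reaches it. Every surviving element had its coin tossed. If $v$ survives, all tosses by its neighbors (or incident edges) failed. The first $t$ such tosses in $Y$ occur and all fail with probability at most $(1-p)^t\le e^{-pt}$.
\end{proof}

\section{Sparsification via Sieves}\label{sec:sieve}

Let $J=\lceil\log\log n\rceil$, $\kappa=J+1$, and $D_j=2^{2^j}$ for $0\le j\le J$. Thus $D_{j+1}=D_j^2$ and $D_J\ge n$.

\begin{definition}
Let $0<\mu\le1$ and $K\ge2$. A \emph{$(\mu,K)$-sieve} of $G$ consists of vertex sets $U_0,\dots,U_J$, with $U_J=\emptyset$, such that for every $j$,
\[
\Delta(G-U_j)\le D_j\qquad\text{and}\qquad\alpha(U_j)\le Kn/D_j^{\mu}.
\]
\end{definition}

\begin{lemma}\label{lem:sieve}
Fix $\mu$. If each node knows which sets of a $(\mu,K)$-sieve contain it, then MIS and MM take $O(T(K))$ rounds w.h.p. The nodes need not know $K$.
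\end{lemma}

We prove this by reducing the number of edges to $n(K\log n)^{O(1)}$ in $O(1)$ rounds. Proposition~\ref{prop:sparse} then finishes the computation.

A sieve restricts to a sieve of any induced subgraph, so by Proposition~\ref{prop:reduce} we may assume $\Delta(G)\le n^{1/4}$. Put $v$ in the \emph{layer} $V_j$, where $j$ is the least index with $v\notin U_j\cup\dots\cup U_J$. Every node announces its layer. The layers up to $j$ avoid $U_j$, and $V_j\subseteq U_{j-1}$ for $j\ge1$. Hence
\begin{equation}\label{eq:layers}
\Delta(G[V_0\cup\dots\cup V_j])\le D_j,\qquad \alpha(V_j)\le Kn/D_j^{\mu/2},
\end{equation}
where the second bound is trivial for $j=0$. Charge each edge to its endpoint in the higher layer, breaking ties by identifier. A vertex of $V_j$ is charged at most $D_j$ edges.

Let $X_j$ denote the currently surviving part of $V_j$. Every graph $H$ has at most $\alpha(H)(\Delta(H)+1)$ vertices, so
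\begin{equation}\label{eq:turan}
\Delta(G[X_j])=\tO(D_j^{\mu/4})\quad\Longrightarrow\quad|X_j|=\tO(Kn/D_j^{\mu/4}).
\end{equation}

\subsection{Maximal Independent Set}

\begin{proof}[Proof of Lemma~\ref{lem:sieve} for MIS]
In one \emph{step}, each vertex of $X_j$ is sampled with a probability $p_j$. A leader collects the subgraph induced by the sample and adds a greedy MIS of it to the solution. We always choose the $p_j$ so that this subgraph has at most $n$ edges in expectation. One coin changes the edge count by at most $n^{1/4}$. By the bounded differences inequality, the count exceeds $2n$ with probability at most $e^{-2\sqrt n}$. So a step takes $O(1)$ rounds w.h.p.

Let $\lambda=(c\kappa\ln n)^2$ for a large constant $c$. Let $P(\theta)$ be the statement that, for all $j$, every surviving vertex has at most $\lambda D_j^\theta$ neighbors in $X_j$.

The first step uses $p_j=1/D_j$. Each vertex is charged at most one sampled edge in expectation. Afterwards $P(1)$ holds w.h.p., by Lemma~\ref{lem:greedy}.

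Given $P(\theta)$, put $t_j=\lambda D_j^\theta$ and use $p_j=1/(\kappa\sqrt{t_j})$. The expected number of sampled edges charged to a vertex of $X_j$ is at most
\[
p_j\sum_{i\le j}t_ip_i=\frac{p_j}{\kappa}\sum_{i\le j}\sqrt{t_i}\le p_j\sqrt{t_j}\le1 .
\]
Since $(c\ln n)/p_j=\lambda D_j^{\theta/2}$, Lemma~\ref{lem:greedy} gives $P(\theta/2)$ w.h.p.

After $\lceil\log(4/\mu)\rceil$ such steps, $P(\mu/4)$ holds. Each vertex of $X_j$ is then charged $\tO(D_j^{\mu/4})$ surviving edges. By \eqref{eq:turan}, each layer is charged $\tO(Kn)$ edges, and there are only $\kappa$ layers.
\end{proof}

\subsection{Maximal Matching}

\begin{proof}[Proof of Lemma~\ref{lem:sieve} for MM]
Let $E_j$ be the set of surviving edges charged to $V_j$, so $|E_j|\le nD_j$. Call a layer \emph{large} if $|V_j|\ge\sqrt n$. The other layers already have $|E_j|\le n$.

Each large layer applies Proposition~\ref{prop:reduce} to $G[V_j]$ with $\varepsilon=\mu/4$, using only the links among its own nodes. These executions run in parallel. Each has at least $\sqrt n$ nodes, so all succeed w.h.p. By \eqref{eq:layers} and \eqref{eq:turan}, every large layer now has $|X_j|=\tO(Kn/D_j^{\mu/4})$.

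It remains to thin out the edges between layers. Repeat the following $\lceil8/\mu\rceil$ times. The nodes announce how many surviving edges they are charged. Each edge of $E_j$ is sampled with probability $p_j=\min\{1,n/(\kappa|E_j|)\}$. By a Chernoff bound, $O(n)$ edges are sampled w.h.p. A leader collects them and adds a greedy matching of them to the solution.

If $p_j=1$, then $E_j$ becomes empty. Otherwise, apply Lemma~\ref{lem:greedy} to the vertices of $X_j$, which meet all edges of $E_j$. For a large layer, one repetition multiplies $|E_j|$ by at most
\[
\frac{c\kappa\ln n}{n}\,|X_j|\le\phi_j,\qquad\text{where }\phi_j=\tO(K/D_j^{\mu/4}).
\]
If $\phi_j\le D_j^{-\mu/8}$, then $|E_j|\le n$ after all repetitions. If not, then $D_j^{\mu/8}=\tO(K)$, and so $|E_j|\le nD_j\le n(K\log n)^{O(1)}$ from the start.
\end{proof}

\section{Leveraging Averaged Independence}\label{sec:avg}

\begin{theorem}\label{thm:main}
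Fix $\mu\in(0,1]$, and let $K\ge2$. On graphs with $\beta_\mu(G)\le K$, MIS and MM take $O(T(K))$ rounds w.h.p.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:reduce}, assume $\Delta(G)\le n^{1/4}$. Each vertex sends its adjacency list to all its neighbors using Proposition~\ref{prop:route}. Then $v$ knows $G[N(v)]$ and computes $\beta(v)$. For $j<J$, define
\[
A_j=\{v:\beta(v)>\sqrt{D_j}\},\qquad A'_j=\{v:|N(v)\setminus A_j|>D_j\},\qquad U_j=A_j\cup A'_j .
\]
Once the values $\beta(v)$ are announced, each node knows which of these sets contain it. By definition, $\Delta(G-U_j)\le D_j$.

An independent set $I\subseteq A_j$ has $|I|D_j^{\mu/2}\le\sum_{v\in I}\beta(v)^\mu\le Kn$. For an independent set $I\subseteq A'_j$, count the adjacent pairs $(v,u)$ with $v\in I$ and $u\notin A_j$. There are at least $|I|D_j$ of them. Each $u$ occurs in at most $\beta(u)\le\sqrt{D_j}$ pairs, so $|I|\le n/\sqrt{D_j}$. The sets $U_j$ thus form a $(\mu/2,K+1)$-sieve, and Lemma~\ref{lem:sieve} applies.
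\end{proof}

The next proposition lists classes to which the theorem applies. Parts (a) and (b) are the classes of \cite{CEFH}.

\begin{proposition}\label{prop:classes}
Let $G$ be an $n$-vertex graph with at least one edge.
\begin{enumerate}
\item[(a)] $\beta_1(G)\le\min\{d(G),\beta(G)\}$.
\item[(b)] If $\alpha(G)\le n/d(G)^\nu$ with $\nu>0$, then $\beta_\mu(G)\le1$ for $\mu=\nu/(1+\nu)$.
\item[(c)] If $G$ has an orientation whose out-neighborhoods satisfy $\sum_u\alpha(N^+(u))\le\rho n$, then $\beta_1(G)\le2\rho$.
\item[(d)] If $G$ is the intersection graph of subsets of a ground set of size $m$, then $\beta_1(G)\le m/n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $I$ be independent. Part (a) follows from $\beta(v)\le\min\{\deg(v),\beta(G)\}$. For (b), H\"older's inequality gives $\sum_{v\in I}\deg(v)^\mu\le|I|^{1-\mu}(n\,d(G))^\mu\le n$. For (c), use $\beta(v)\le\alpha(N^+(v))+|N^-(v)|$ and
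\[
\sum_{v\in I}|N^-(v)|=\sum_u|N^+(u)\cap I|\le\rho n .
\]
For (d), let $S_v$ be the set representing $v$. Independent neighbors of $v$ meet $S_v$ in disjoint nonempty subsets, so $\beta(v)\le|S_v|$. The sets $S_v$ with $v\in I$ are disjoint, so their sizes sum to at most $m$.
\end{proof}

A graph has \emph{inductive independence} at most $\rho$ if its vertices can be ordered so that the later neighbors of each vertex have independence number at most $\rho$. Part (c) covers these graphs, including chordal graphs, for which $\rho=1$.

\subsection{Even Powers}

\begin{theorem}\label{thm:even}
For every fixed even $r\ge2$, an $r$-net of any graph can be computed in $O(1)$ rounds w.h.p.
\end{theorem}

The obstacle is that the nodes do not know their edges in $G^r$. The next two lemmas remove it, for either parity of $r$. The first combines the codes of Kautz and Singleton \cite{KS} with the standard block partition of a matrix product \cite{CKK}.

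\begin{lemma}\label{lem:detect}
Fix $r$, and suppose each node knows whether it belongs to a set $F$. In $O(1)$ rounds, every $v$ can learn whether $B_r(v)\cap F$ is empty, and can learn this set if its size is at most $n^{1/5}$.
\end{lemma}
\begin{proof}
Choose a prime $q\in[n^{1/4}/2,n^{1/4}]$. Since $q^5\ge n$, we can assign in advance a distinct polynomial $f_u$ over $\mathbb F_q$, of degree at most four, to each identifier $u$. The \emph{code} of $u$ is $\{(x,f_u(x)):x\in\mathbb F_q\}$, stored as a string of $q^2\le\sqrt n$ bits. Two codes share at most four points, and $4n^{1/5}<q$. So a union of at most $n^{1/5}$ codes contains no other code, and can be decoded.

Nodes in $F$ start with their codes, and all others with the zero string. Then, $r$ times, each node replaces its string by the bitwise OR over its closed neighborhood. At the end, $v$ holds the union of the codes of $B_r(v)\cap F$.

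To implement one repetition, split the nodes into $\lfloor\sqrt n\rfloor$ groups of size $O(\sqrt n)$, and assign a different helper node to each ordered pair $(A,B)$ of groups. Every node of $B$ sends this helper its string and its adjacency vector to $A$. The helper returns to every node of $A$ the OR over its neighbors in $B$. Each node sends and receives $O(n)$ bits in total, so Proposition~\ref{prop:route} applies.
\end{proof}

\begin{lemma}\label{lem:explicit}
Fix $r$. In $O(1)$ rounds, w.h.p., one can compute an independent set of $G^r$ such that every vertex of its residual graph knows its neighbors in that graph.
\end{lemma}
\begin{proof}
Let $H$ be the current residual graph of $G^r$. We maintain a bound $t\ge\Delta(H)$, initially $t=n$. While $t>n^{1/6}$, sample a set $F\subseteq V(H)$ at rate $p=n^{1/12}/t$. By Chernoff bounds, w.h.p.\ $|F|\le6np$ and each vertex of $H$ has at most $6n^{1/12}$ neighbors in $F$. Lemma~\ref{lem:detect} reveals these neighbors to it. The graph $H[F]$ has at most $36n^{7/6}/t\le36n$ edges, so a leader can collect it and compute a greedy MIS. Lemma~\ref{lem:detect}, applied to this MIS, tells each vertex whether it survives.

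By Lemma~\ref{lem:greedy}, we may replace $t$ by $(c\ln n)/p\le t/n^{1/13}$. After at most eleven iterations, $t\le n^{1/6}$. Now apply Lemma~\ref{lem:detect} with $F=V(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Two vertices are at distance at most $r$ exactly when their balls of radius $r/2$ intersect. These balls are subsets of $V(G)$, so $\beta_1(G^r)\le1$ by Proposition~\ref{prop:classes}(d). The same bound holds for the residual graph of Lemma~\ref{lem:explicit}. Apply Theorem~\ref{thm:main} to that graph.
\end{proof}

\subsection{Odd Powers}

\begin{theorem}\label{thm:odd}
Fix an odd $r\ge1$. On general graphs, each of the problems MIS and $r$-net reduces to one instance of the other with $O(n)$ vertices. The reductions succeed w.h.p., add $O(1)$ rounds, and slow down the given algorithm by a constant factor.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:explicit} reduces $r$-net to MIS. For the converse, write $r=2s+1$, where we may assume $s\ge1$. Given $G$, build $G'$ from a path $g_0g_1\cdots g_r$ as follows. For each $i$, add a copy of $G$ and join $g_i$ to all of it. To every vertex of this copy, attach a pendant path with $s$ edges, and call its far end a \emph{tip}. The copy and its pendant paths form \emph{branch} $i$. Node $v$ simulates its own copies and their paths, and one fixed node also simulates $g_0,\dots,g_r$. Each machine thus simulates $O(1)$ vertices, and knows their edges.

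Let $S$ be any $r$-net of $G'$. We claim that some $g_i$ is at distance more than $s$ from $S$. Otherwise, choose $z_i\in S$ within distance $s$ of $g_i$ for each $i$. Then $z_i$ and $z_{i+1}$ are within distance $2s+1=r$, so they are equal. Hence all $z_i$ coincide, and $g_0$ and $g_r$ are within distance $2s$. But their distance is $2s+1$.

Fix such an $i$. The tips of branch $i$ are at distance $s+1$ from $g_i$. Its other vertices are within distance $s$ of $g_i$, so they are not in $S$. A vertex of $S$ outside the branch can reach these tips only through $g_i$, which takes at least $2s+2>r$ steps. Every tip of branch $i$ is therefore within distance $r$ of a tip of the same branch that lies in $S$.

Within one branch, the tips of distinct vertices $u,v$ are at distance $r$ if $uv\in E(G)$, and at distance $r+1$ otherwise. So the tips of branch $i$ that lie in $S$ correspond to an MIS of $G$. Once $S$ is announced, all nodes can find the least suitable $i$, because distances to $g_i$ do not depend on $E(G)$.
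\end{proof}

\section{Leveraging Cliques}\label{sec:cliques}

We now turn to graphs in which density is always explained by large cliques.

\begin{theorem}\label{thm:cliques}
Fix an integer $C\ge1$, and let $K\ge2$. Suppose every induced subgraph $H$ of $G$ has at most $Kn\,\omega(H)^C$ edges. Then MIS and MM take $O(\log^*n+T(K))$ rounds w.h.p. If also $d(G)\le n^{1/\log^{(i)}n}$ for a fixed $i$, they take $O(T(K))$ rounds.
\end{theorem}

We construct a sieve in the \LOCAL{} model, where nodes send unbounded messages along the edges of the graph, and then speed up the construction.

\subsection{Hitting All Large Cliques}

\begin{lemma}\label{lem:hit}
Let $a\ge2$ and $t\ge1$ be integers, and let $H$ have at most $n$ vertices and $\Delta(H)<a^t$. A deterministic $O(t)$-round \LOCAL{} algorithm finds a set $W$ with $\alpha(W)\le2tn/a$ and $\omega(H-W)\le ta^3$.
\end{lemma}
\begin{proof}
Start with $W=\emptyset$. Each vertex $v\notin W$ keeps a set $S_v$, initially $N(v)$. A vertex that joins $W$ discards its own set and is deleted from all other sets. For $M=a^t,a^{t-1},\dots,a$, perform the following steps, each simultaneously at all vertices outside $W$.
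\begin{enumerate}
\item Each $v$ chooses a maximal family of disjoint cliques of size $a^3$ in $S_v$, and replaces $S_v$ by their union.
\item Each vertex that lies in at least $M/a^2$ of the sets joins $W$.
\item Each remaining $v$ with $|S_v|\ge M/a$ joins $W$.
\end{enumerate}
Each iteration takes $O(1)$ rounds. It starts with $|S_v|<M$ for all $v\notin W$, by the degree bound or by the preceding Step 3.

After Step 1, $\alpha(S_v)\le M/a^3$. If $I$ is an independent set of vertices that join $W$ in Step 2, then
\[
|I|\,M/a^2\le\sum_v|I\cap S_v|\le nM/a^3,
\]
so $|I|\le n/a$. After Step 2, we have $\sum_v|S_v|\le nM/a^2$, so at most $n/a$ vertices join $W$ in Step 3. Summing over the iterations gives $\alpha(W)\le2tn/a$.

After the last iteration, all sets $S_v$ are empty. So if $v\notin W$, each of its neighbors outside $W$ was dropped from $S_v$ in one of the $t$ executions of Step 1. By maximality, the vertices dropped in one execution contain no clique of size $a^3$. A clique of $H-W$ through $v$ thus has at most $1+t(a^3-1)\le ta^3$ vertices.
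\end{proof}

\begin{lemma}\label{lem:scale}
Let $G$ be as in Theorem~\ref{thm:cliques}, and let $\mu=1/(8C)$. Let $H$ be an induced subgraph with $\Delta(H)\le D$, where $D\ge2$. A deterministic $O(1)$-round \LOCAL{} algorithm on $H$ finds a set $W$ with $\Delta(H-W)\le\sqrt D$ and $\alpha(W)=O(Kn/D^\mu)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:hit} with $a=\lceil D^\mu\rceil$ and $t=8C+1$. The remaining graph has at most $Kn(ta^3)^C=O(KnD^{3/8})$ edges. Hence $O(Kn/D^{1/8})$ of its vertices have degree above $\sqrt D$. Add them to $W$.
\end{proof}

\subsection{Simulating Many Scales at Once}

\begin{proof}[Proof of Theorem~\ref{thm:cliques}]
Let $\tau=O(1)$ be the number of rounds in Lemma~\ref{lem:scale}, and let $R^*$ be a sufficiently large constant in terms of $\tau$. By Proposition~\ref{prop:reduce}, assume $\Delta(G)\le n^{1/(2R^*)}$. Let $j_0$ be the least index with $\Delta(G)\le D_{j_0}$, and put $H_{j_0}=G$. For $j=j_0,\dots,1$, apply Lemma~\ref{lem:scale} to $H_j$ with $D=D_j$, and delete the resulting set to obtain $H_{j-1}$. Then $\Delta(H_j)\le D_j$ for all $j\le j_0$.

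Set $U_j=V(G)\setminus V(H_j)$ for $j<j_0$, and $U_j=\emptyset$ otherwise. Since $D_{h+1}\ge2D_h$,
\[
\alpha(U_j)\le\sum_{h>j}O(Kn/D_h^\mu)=O(Kn/D_j^\mu).
\]
This is a $(\mu,O(K))$-sieve. By Lemma~\ref{lem:sieve}, it remains to bound the time needed to compute it.

Write $D_j=n^{1/R_j}$, so that $R_j=(\log n)/2^j$. We have $D_{j_0}\le\max\{2,\Delta(G)^2\}$, and hence $R_{j_0}\ge R^*$. Suppose the nodes have computed $H_j$, and put $R=R_j$. By Proposition~\ref{prop:opp}, they can learn their balls of radius $\lfloor R/4\rfloor-1$ in $H_j$ in $O(1)$ rounds. This lets them simulate at least $R/(8\tau)$ further applications of Lemma~\ref{lem:scale}, or all that remain. Call this a \emph{batch}.

Each application doubles $R$. Unless the construction finishes, a batch therefore raises $R$ to at least $R\cdot2^{R/(8\tau)}\ge8\tau R$, and two batches raise it to at least $2^R$. The construction finishes at $R_0=\log n$, so there are $O(\log^*n)$ batches.

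For the last assertion we may assume $i\ge2$. Proposition~\ref{prop:reduce} with $\varepsilon=1/4$ then gives $\Delta(G)\le n^{1/(2\log^{(i)}n)}$. Thus $R_{j_0}\ge\log^{(i)}n$, and $2i$ batches suffice.
\end{proof}

\subsection{Sparse Induced Bipartite Subgraphs}

We use two results from extremal graph theory.

\begin{proposition}[{Kwan, Letzter, Sudakov and Tran \cite[Theorem 1.2]{KLST}}]\label{prop:klst}
Every $K_4$-free graph of minimum degree at least $d$ has an induced bipartite subgraph of minimum degree $\Omega(\log d/\log\log d)$.
\end{proposition}

\begin{proposition}[{Gir\~ao and Hunter \cite[Theorem 1.3]{GH}}]\label{prop:gh}
For every $h\ge2$ there is $s_0$ such that the following holds for $s\ge s_0$. Every graph of average degree at least $s^{5000h^4}$ contains $K_{s,s}$ as a subgraph, or has an induced subgraph of average degree at least $h$ with no $4$-cycle as a subgraph.
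\end{proposition}

\begin{corollary}\label{cor:bip}
Fix an integer $\gamma\ge1$. If every induced bipartite subgraph of $G$ has average degree at most $\gamma$, then MIS and MM take $O(\log^*n)$ rounds w.h.p. If also $d(G)\le n^{1/\log^{(i)}n}$ for a fixed $i$, they take $O(1)$ rounds.
\end{corollary}
\begin{proof}
A graph of average degree at least $h$ has an induced subgraph of minimum degree at least $h/2$. By Proposition~\ref{prop:klst}, there is thus $h=h(\gamma)$ such that every $K_4$-free induced subgraph of $G$ has average degree below $h$. This rules out the second outcome of Proposition~\ref{prop:gh}.

Let $H$ be an induced subgraph of $G$, and put $s=\max\{s_0,(\omega(H)+1)^\gamma\}$. By the Erd\H{o}s--Szekeres bound on Ramsey numbers, any $s$ vertices of $H$ include an independent set of size $\gamma+1$. A copy of $K_{s,s}$ in $H$ would therefore give an induced $K_{\gamma+1,\gamma+1}$, which is excluded. So $d(H)<s^{5000h^4}$, and Theorem~\ref{thm:cliques} applies with constants $C$ and $K$ depending only on $\gamma$.
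\end{proof}

\section{The Hard Graphs Revisited}\label{sec:hard}

The distributions of \cite[Section 5]{CEFH} have a parameter $k$ and levels $0,\dots,\ell-1$, where $\ell=(\log\log k)/20$. Level $i$ has $k$ vertices in the MIS version and $4^ik$ in the MM version, so $k\le n\le k\log k$. It is partitioned into cliques, called \emph{clusters}, of size $s_i=k^{1/4^i}$, up to rounding. For $i<h$, each pair of vertices from levels $i$ and $h$ is joined independently with probability $q_i=s_i/(k\log^2n)$. There are no other edges.

\begin{theorem}\label{thm:hard}
On both distributions, MIS and MM take $O(1)$ rounds w.h.p., even if the nodes do not know their levels or clusters.
\end{theorem}
\begin{proof}
We have $nq_i\le s_i$ for all $i$, and $s_iq_i\le1$ for $i\ge1$. By Chernoff bounds, w.h.p.:
\begin{enumerate}
\item[(i)] each vertex of level $i$ has $O(s_i\log n)$ neighbors in levels $i$ and above;
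\item[(ii)] for $1\le i<h$, each vertex of level $h$ has $O(\log n)$ neighbors in each cluster of level $i$.
\end{enumerate}
Use Proposition~\ref{prop:reduce} to reach a residual graph $H$ with $\Delta(H)\le n^{1/4}$. Each $v$ learns the graph on its neighborhood and computes the size $\omega(v)$ of a largest clique of $H$ containing it. For $j<J$, write $d=\sqrt{D_j}$. Let $A_j=\{v:\omega(v)>d\}$, let $A'_j$ consist of the vertices of degree above $D_j$ in $H-A_j$, and put $U_j=A_j\cup A'_j$. Then $\Delta(H-U_j)\le D_j$.

\emph{Bounding $|A'_j|$.} The graph $H-A_j$ has at most $d$ vertices from each cluster, and level $i$ has at most $n/s_i$ clusters. Counting each edge at an endpoint of least level, (i) shows that $H-A_j$ has $O(nd\ell\log n)$ edges. Hence $|A'_j|=O(n\ell\log n/d)$.

\emph{Bounding $\alpha(A_j)$.} We may assume $d\le n^{1/4}+1$, since otherwise $A_j$ is empty. Let $Z$ consist of the level-$0$ vertices of $H$ and their neighbors in $H$. Level $0$ is a single clique, so $|Z|\le(n^{1/4}+1)^2=O(n/d)$.

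Let $v\in A_j\setminus Z$ have level $h$. A clique of $H$ through $v$ avoids level $0$ and meets at most one cluster of each level. By (i) and (ii), its size is $O(s_h\ell\log n)$. So $s_h=\Omega(d/(\ell\log n))$. There are only $O(n\ell\log n/d)$ clusters this large, and an independent set has at most one vertex in each. Hence $\alpha(A_j)=O(n\ell\log n/d)$.

The sets $U_j$ form a $(1/2,O(\log^2n))$-sieve, and Lemma~\ref{lem:sieve} completes the proof.
\end{proof}

\end{document}
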